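# Time-Reversal of Stochastic Evolution Equations through One Euler Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models in Hilbert spaces rest on a time-reversal formula: the reversed process keeps the noise covariance of the forward process, and its drift is the score operator minus the forward drift. Lim et al. (NeurIPS 2023) derive this formula for time-dependent operators from the forward and backward Kolmogorov equations. In this paper, we give an elementary proof. Conditionally on the outcome of one driftless Euler step, the noise increment and the score cancel exactly, as a two-line computation with characteristic functions shows. The true solution is within $o(\sqrt h)$ of a step of length $h$, and Lipschitz dependence on the initial state carries the cancellation to the limit. Neither the transition operator nor the flow is differentiated. The proof covers nonlinear monotone drifts, degenerate noise, and coefficients that are only measurable in time. After changing one estimate, it also covers unbounded drifts.

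## 1 Introduction

A score-based generative model [18] corrupts data with a stochastic differential equation (SDE) and samples by running the process backward. To treat functional data and general evolution operators, Lim et al. [11] place this construction in a Hilbert space $\mathcal H$:

$$
dX_t=B_t(X_t)\,dt+G_t\,dW_t,\qquad
d\widehat X_t=\big[-B_{T-t}(\widehat X_t)+S(T-t,\widehat X_t)\big]dt+G_{T-t}\,d\widehat W_t. \tag{1}
$$

Here $S$ is the *score operator*, a logarithmic derivative of the law of $X_t$. Their main theorem [11, Theorem 2.1] states that $\widehat X_t:=X_{T-t}$ has the generator of the second equation.

The difficulty lies in the function $\zeta_s(u)=\mathbb E[g(X_b)\mid X_s=u]$. The usual proofs integrate by parts against $\zeta_s$, so they need its derivatives, which they obtain from a backward Kolmogorov equation or from the linearized flow. However, $\zeta_s$ is generally not a cylinder function, and for monotone drifts it need not be differentiable.

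**Contributions** We integrate by parts only against the exponentials $e^{i\langle k,\cdot\rangle}$. The result is an exact identity for a conditional expectation, which can then be tested against any bounded measurable function, including $\zeta_s$.

- We prove the time-reversal formula under the hypotheses of [11]. The proof uses no Kolmogorov equation, Malliavin calculus, change of measure, smoothing of coefficients, or finite-dimensional reversal theorem.
- The statement in [11] presupposes that $\widehat X$ solves some stochastic equation. Our argument removes this supposition whenever the score is integrable in time.
- We extend the formula to unbounded monotone drifts, so that it applies to parabolic stochastic partial differential equations (SPDEs) without discretization.

## 2 An Elementary Foundation for Time-Reversal

We first recall the forward equation and the two properties of it that we use. We then define the score operator and state the theorem.

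### 2.1 Preliminaries: The Forward Equation

**Wiener Process and Coefficients** Let $\mathcal H$ be a real separable Hilbert space and $\Lambda$ a nonnegative self-adjoint trace-class operator on it. Let $W=\Lambda^{1/2}\mathcal W$ be a $\Lambda$-Wiener process for a filtration $(\mathcal F_t)$, where $\mathcal W$ is cylindrical. Consider

$$
X_t=X_0+\int_0^tB_s(X_s)\,ds+N_t,\qquad N_t:=\int_0^tG_s\,dW_s=\int_0^tC_s\,d\mathcal W_s, \tag{2}
$$

where $B:[0,T]\times\mathcal H\to\mathcal H$ and $G:[0,T]\to\mathcal L(\mathcal H)$ are measurable, and

$$
C_t:=G_t\Lambda^{1/2},\qquad Q_t:=C_tC_t^*=G_t\Lambda G_t^*.
$$

As in [11], $G_t$ does not depend on the state, and we work under the solvability conditions of the variational theory [9]. The initial value is $\mathcal F_0$-measurable with $\mathbb E\|X_0\|^2<\infty$, the maps $\theta\mapsto\langle B_t(u+\theta v),w\rangle$ are continuous, and

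$$
\begin{aligned}
2\langle B_t(u)-B_t(v),u-v\rangle&\le K\|u-v\|^2,\\
2\langle B_t(u),u\rangle+\|C_t\|_{\rm HS}^2+\alpha\|u\|^p&\le\kappa_t+K\|u\|^2,\\
\|B_t(u)\|&\le\kappa_t^{1/q}+K\|u\|^{p-1},
\end{aligned} \tag{3}
$$

for some $K\ge0$, $\alpha>0$, $p>1$, $q=p/(p-1)$ and nonnegative $\kappa\in L^1(0,T)$.

**Properties of the Solution** Under these conditions, (2) has a unique continuous solution with $\mathbb E\int_0^T\|X_s\|^pds<\infty$, and this solution is Markov for $(\mathcal F_t)$ [17, Theorem 4.2.4 and Proposition 4.3.5]. Precisely, if $X^{r,u}$ is the solution started from $u$ at time $r$, then for bounded Borel $g$ and $r\le b$,

$$
\mathbb E[g(X_b)\mid\mathcal F_r]=\zeta_r(X_r),\qquad\zeta_r(u):=\mathbb E\,g(X_b^{r,u}). \tag{4}
$$

We use only two further consequences of (3). Its last line gives

$$
\mathbb E\int_0^T\|B_s(X_s)\|\,ds<\infty. \tag{5}
$$

The noise cancels in $\delta_t=X_t^{r,u}-X_t^{r,v}$, so its first line gives $\frac d{dt}\|\delta_t\|^2\le K\|\delta_t\|^2$. Hence $\|\delta_b\|\le e^{KT/2}\|u-v\|$. For bounded Lipschitz $g$ there is therefore a constant $c$, independent of $r$, such that

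$$
|\zeta_r(u)-\zeta_r(v)|\le c\,(1\wedge\|u-v\|). \tag{6}
$$

### 2.2 Score Operator and the Reversed Generator

**Score Operator** Let $\mathcal{FC}_b^\infty$ be the class of functions $F(u)=f(\langle u,\varphi_1\rangle,\dots,\langle u,\varphi_m\rangle)$ with $f\in C_b^\infty(\mathbb R^m)$ and $\varphi_i\in\mathcal H$. A *score operator* is a Borel map $S:[0,T]\times\mathcal H\to\mathcal H$ such that, for each $\varphi\in\mathcal H$ and almost every $t$, the variable $\langle S(t,X_t),\varphi\rangle$ is integrable and

$$
\mathbb E[\partial_{Q_t\varphi}F(X_t)]=-\mathbb E[F(X_t)\langle S(t,X_t),\varphi\rangle],\qquad F\in\mathcal{FC}_b^\infty. \tag{7}
$$

**Example 2.1** (Euclidean space). If $X_t$ has a density $p_t\in W^{1,1}(\mathbb R^d)$, then $S(t,\cdot)=Q_t\nabla\log p_t$. □

**Example 2.2** (The score operator of [11]). Lim et al. use the Cameron–Martin space $\mathcal H_\lambda=\Lambda^{1/2}\mathcal H$, with the pairing $\langle v,\Lambda\varphi\rangle_{\mathcal H_\lambda}=\langle v,\varphi\rangle$. They write the covariance as $Q_t=A_t\Lambda$, where $A_t$ is $G_t$ times its adjoint. For their Kolmogorov operator to be that of (2), this adjoint is understood in $\mathcal H_\lambda$. It agrees with the adjoint in $\mathcal H$ when $G_t$ commutes with $\Lambda$, as in all their applications.

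They assume that the law of $X_t$ has a vector logarithmic derivative $\rho_t$, meaning that $\mathbb E[\partial_\xi F(X_t)]=-\mathbb E[F(X_t)\langle\rho_t(X_t),\xi\rangle_{\mathcal H_\lambda}]$ for $\xi\in\mathcal H_\lambda$. They then set $S(t,\cdot)=A_t\rho_t$. Since

$$
\langle A_t\rho_t,\varphi\rangle=\langle A_t\rho_t,\Lambda\varphi\rangle_{\mathcal H_\lambda}=\langle\rho_t,Q_t\varphi\rangle_{\mathcal H_\lambda},
$$

their score operator satisfies (7). □

**Time-Reversal Formula** Let $\widehat X_t=X_{T-t}$ and $\widehat{\mathcal F}_t=\sigma(X_r:T-t\le r\le T)$. The theorem holds under either of two hypotheses.

**(R)** The reversal satisfies some equation

$$
\widehat X_t=\widehat X_0+\int_0^t\widetilde B_r(\widehat X_r)\,dr+\int_0^t\widetilde G_r\,d\widetilde W_r.
$$

Here $\widetilde W$ is a $\Lambda$-Wiener process for a filtration to which $\widehat X$ is adapted, the coefficients are measurable and nonrandom, and the integrals exist.

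**(I)** For every $\varphi\in\mathcal H$, $\ \int_0^T\mathbb E|\langle S(s,X_s),\varphi\rangle|\,ds<\infty$.

Hypothesis (R) is the one made in [11, equation (8)], except that we do not require $\widehat X_0$ to be Gaussian. Hypothesis (I) concerns only the forward marginals.

**Theorem 2.1** (Time-Reversal Formula). *Let $X$ solve (2) under the conditions of Section 2.1, and let $S$ be a score operator. Assume (R) or (I), and set*

$$
\widehat Q_t=Q_{T-t},\qquad\widehat B_t(u)=-B_{T-t}(u)+S(T-t,u). \tag{8}
$$

*Then $\widehat X$ has generator*

$$
\widehat{\mathscr L}_tF(u)=\frac12\sum_{i,j}\partial^2_{ij}f\,\langle\widehat Q_t\varphi_i,\varphi_j\rangle+\sum_i\partial_if\,\langle\widehat B_t(u),\varphi_i\rangle. \tag{9}
$$

*That is, for every $F\in\mathcal{FC}_b^\infty$, the process*

$$
F(\widehat X_t)-F(\widehat X_0)-\int_0^t\widehat{\mathscr L}_rF(\widehat X_r)\,dr,\qquad t\in[0,T], \tag{10}
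$$

*is an $(\widehat{\mathcal F}_t)$-martingale. Under (R), moreover, $\widetilde B_t(\widehat X_t)=\widehat B_t(\widehat X_t)$ almost surely and $\widetilde G_t\Lambda\widetilde G_t^*=\widehat Q_t$, for almost every $t$.*

By Example 2.2, the first identity in (8) reads $\widehat A_t=A_{T-t}$. Thus (8), (9) and (10) are formulas (16), (15) and (48) of [11].

Appendix B.1 contains the proof. It rests on the identity

$$
\mathbb E\big[\langle\xi+hS(s,X_s),\varphi\rangle\ \big|\ X_s+\xi\big]=0,\qquad\xi=G_s(W_{s+h}-W_s),
$$

which is exact for every step length $h$. We divide by $h$, integrate in $s$, and let $h\to0$. The second equation of (1) then follows by martingale representation (Appendix B.2).

**Corollary 2.2** (Reverse Equation). *In Theorem 2.1, suppose that $\int_0^T\|S(s,X_s)\|\,ds<\infty$ almost surely, which is automatic under (R). Then $\widehat X$ solves the second equation of (1) for a $\Lambda$-Wiener process $\widehat W$ on an extension of the probability space.*

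### 2.3 Applications of Theorem 2.1

We verify (7) and (I) for two models from [11]. The data may have any law with a finite second moment. Let $\beta$ be a measurable schedule bounded between positive constants, and put $\tau_t=\int_0^t\beta_s\,ds$.

#### 2.3.1 Variance-Preserving SDEs

Take $B_t(u)=-\frac12\beta_tu$ and $G_t=\sqrt{\beta_t}\,\mathrm{Id}$. Then $X_t=e^{-\tau_t/2}X_0+\eta_t$, where $\eta_t\sim\mathcal N(0,(1-e^{-\tau_t})\Lambda)$ is independent of $X_0$. Gaussian integration by parts in $\eta_t$ gives (7) with

$$
S(t,X_t)=-\frac{\beta_t}{1-e^{-\tau_t}}\,\mathbb E[\eta_t\mid X_t].
$$

By Jensen's inequality,

$$
\int_0^T\mathbb E\|S(t,X_t)\|\,dt\le\sqrt{\operatorname{Tr}\Lambda}\int_0^{\tau_T}\frac{d\tau}{\sqrt{1-e^{-\tau}}}<\infty.
$$

Theorem 2.1 and Corollary 2.2 therefore apply on all of $[0,T]$. For $\beta\equiv1$, this is the reverse equation of [16].

#### 2.3.2 Parabolic SPDEs

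Let $V$ be a separable reflexive Banach space, densely and continuously embedded in $\mathcal H$, so that $V\subset\mathcal H\subset V^*$. Allow $B_t:V\to V^*$. In (3), read $\|u\|^p$ and $\|u\|^{p-1}$ in the norm of $V$, and $\|B_t(u)\|$ in the norm of $V^*$.

**Proposition 2.3** (Unbounded Drifts). *Theorem 2.1 holds in this setting, with test vectors $\varphi,\varphi_i\in V$ and with $S$ and $\widetilde B$ taking values in $V^*$.*

The proof is in Appendix C. As an example, let $R=\gamma-\Delta$ with $\gamma>0$ and Neumann conditions on a box in $\mathbb R^d$. Take $\mathcal H=L^2$ and $V=H^1$, normed by $\|R^{1/2}\cdot\|$. For $k>d/2$, consider

$$
dX_t=-\beta_tRX_t\,dt+\sqrt{2\beta_t}\,R^{-k/2}\,d\mathcal W_t.
$$

In an eigenbasis of $R$ with eigenvalues $r_j$, the stochastic convolution has independent Gaussian coordinates $\eta_t^j$ of variance $r_j^{-k-1}(1-e^{-2r_j\tau_t})$. Integration by parts in each coordinate gives

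$$
S^j(t,X_t)=-\frac{2\beta_tr_j}{1-e^{-2r_j\tau_t}}\,\mathbb E[\eta_t^j\mid X_t],\qquad
\mathbb E\|S(t,X_t)\|_{V^*}^2\le\frac{4\beta_t^2\operatorname{Tr}R^{-k}}{1-e^{-2\gamma\tau_t}}.
$$

This bound extends (7) from eigenvectors to all $\varphi\in V$. Its square root is integrable in time, so (I) holds.

## 3 Related Works

Anderson [1] and Haussmann and Pardoux [8] derive the reversal in $\mathbb R^d$ from Kolmogorov equations, and [11] carries the computation of [8] to Hilbert spaces. That computation applies a second-order operator to $\zeta_s$ and uses $\zeta_s$ as a test function, which needs further justification under (3). For example, take $B(x,y)=(0,-|y|)$ on $\mathbb R^2$, noise in the first coordinate only, and $g(x,y)=\sin y$. Then $\zeta_s$ is not differentiable on $\{y=0\}$ for $s<b$, and this line may carry the whole law. The shorter argument of matching Fokker–Planck equations identifies only the one-time marginals, as Strasman [20] explains. A recent survey of the known proofs is [14, Section 3.2].

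The works closest to ours are those of Pardoux [15] and Millet, Nualart and Sanz [12, 13]. We follow [15] in showing first that the noise, corrected by the score, is a reverse martingale. The corrected noise already appears in [1]. The papers [12, 13] pair an integration by parts on Wiener space with one on the state space, and [13] treats infinite systems. They connect the two through the Malliavin derivative of the solution and the derivative of the flow. We make the same pairing within one Euler step, where state and noise enter only through their sum, so neither derivative is needed.

Föllmer [6] and Föllmer and Wakolbinger [7] work under finite-entropy conditions, which are not assumed here. Cattiaux, Conforti, Gentil and Léonard [3] develop a general integration by parts formula for forward and backward stochastic derivatives, and Li, Zhao and Zhu [10] apply it to stationary diffusions in Hilbert spaces. Our time averages of difference quotients are in the spirit of [3, 6]. Pidstrigach et al. [16] treat the Ornstein–Uhlenbeck case by passing to the limit in the finite-dimensional theorem.

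The one-step identity is itself classical. The score of a sum of independent variables is the conditional expectation of the score of either summand, a fact going back to Stam [19] and Blachman [2]. In generative modeling, its two halves are the denoising score identity [21] and the target score identity [5]. Our contribution is to show that this identity and the Lipschitz bound (6) suffice for the reversal theorem on path space.

## 4 Limitation and Conclusion

We have reduced the time-reversal formula of [11] to an identity between characteristic functions and an error estimate for one Euler step. As in [11], the noise is additive and the general theorem takes the score operator as given. Additivity is what makes the one-step identity exact, so state-dependent noise would need a further argument. Like [11], we identify the dynamics of the true reversal, started from the law of $X_T$, and do not address uniqueness for the reverse equation.

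## References

[1] B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12:313–326, 1982.

[2] N. M. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11:267–271, 1965.

[3] P. Cattiaux, G. Conforti, I. Gentil, C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.* 59, 2023.

[4] G. Da Prato, J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. 2nd ed., Cambridge University Press, 2014.

[5] V. De Bortoli, M. Hutchinson, P. Wirnsberger, A. Doucet. Target score matching. arXiv:2402.08667, 2024.

[6] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158:119–129, 1986.

[7] H. Föllmer, A. Wakolbinger. Time reversal of infinite-dimensional diffusions. *Stochastic Process. Appl.* 22:59–77, 1986.

[8] U. G. Haussmann, E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14:1188–1205, 1986.

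[9] N. V. Krylov, B. L. Rozovskii. Stochastic evolution equations. *J. Soviet Math.* 16:1233–1277, 1981.

[10] Z. Li, Y. Zhao, A. Zhu. Entropy production for stationary diffusions on Hilbert spaces. arXiv:2610.08614, 2026.

[11] S. Lim, E. Yoon, T. Byun, T. Kang, S. Kim, K. Lee, S. Choi. Score-based generative modeling through stochastic evolution equations in Hilbert spaces. *NeurIPS*, 2023.

[12] A. Millet, D. Nualart, M. Sanz. Integration by parts and time reversal for diffusion processes. *Ann. Probab.* 17:208–238, 1989.

[13] A. Millet, D. Nualart, M. Sanz. Time reversal for infinite-dimensional diffusions. *Probab. Theory Related Fields* 82:315–347, 1989.

[14] E. Mirafzali, R. Marinescu. Geometry and stochastic analysis of flow and diffusion models: a survey. arXiv:2611.12107, 2026.

[15] E. Pardoux. Grossissement d'une filtration et retournement du temps d'une diffusion. *Séminaire de Probabilités* 20:48–55, 1986.

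[16] J. Pidstrigach, Y. Marzouk, S. Reich, S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.* 25, 2024.

[17] C. Prévôt, M. Röckner. *A Concise Course on Stochastic Partial Differential Equations*. Lecture Notes in Math. 1905, Springer, 2007.

[18] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[19] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2:101–112, 1959.

[20] S. Strasman. A stochastic analysis perspective on diffusion models. arXiv:2610.14133, 2026.

[21] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23:1661–1674, 2011.

## A Notation

- $\langle\cdot,\cdot\rangle$: the inner product of $\mathcal H$, or the pairing of $V^*$ with $V$
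- $\|\cdot\|$, $\|\cdot\|_{\rm HS}$: the norm of $\mathcal H$ and the Hilbert–Schmidt norm
- $\mathcal L(\mathcal H)$: the bounded linear operators on $\mathcal H$
- $\partial_vF$: the derivative of $F$ in the direction $v$
- $e_k(u)=e^{i\langle k,u\rangle}$ for $k\in\mathcal H$: a bounded Lipschitz function with real and imaginary parts in $\mathcal{FC}_b^\infty$

## B Proofs for Section 2.2

### B.1 Proof of Theorem 2.1

A finite signed Borel measure on $\mathcal H$ is determined by its Fourier transform. Hence, for an integrable real variable $U$ and an $\mathcal H$-valued variable $Y$,

$$
\mathbb E[Ue_k(Y)]=0\ \text{ for all }k\in\mathcal H\quad\Longrightarrow\quad\mathbb E[U\mid Y]=0. \tag{11}
$$

Fix $\varphi\in\mathcal H$ and write $\sigma_s=\langle S(s,X_s),\varphi\rangle$. For $h>0$ and $s\le T-h$, define

$$
\xi_s=G_s(W_{s+h}-W_s),\qquad Y_s=X_s+\xi_s,\qquad U_s=h^{-1}\langle\xi_s,\varphi\rangle+\sigma_s.
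$$

**Step 1: Cancellation in One Euler Step** For almost every $s$, the Gaussian law $\xi_s\sim\mathcal N(0,hQ_s)$ and the definition (7) give, respectively,

$$
\begin{aligned}
\mathbb E[h^{-1}\langle\xi_s,\varphi\rangle\,e_k(\xi_s)]&=\phantom{-}i\langle k,Q_s\varphi\rangle\,\mathbb E\,e_k(\xi_s),\\
\mathbb E[\sigma_s\,e_k(X_s)]&=-i\langle k,Q_s\varphi\rangle\,\mathbb E\,e_k(X_s).
\end{aligned}
$$

Multiply the first line by $\mathbb E\,e_k(X_s)$ and the second by $\mathbb E\,e_k(\xi_s)$, and add. Since $X_s$ and $\xi_s$ are independent, the result is $\mathbb E[U_se_k(Y_s)]=0$. By (11),

$$
\mathbb E[U_s\mid Y_s]=0. \tag{12}
$$

**Step 2: Error of the Step** Put $\varepsilon_s=1\wedge\|X_{s+h}-Y_s\|$. We claim that

$$
\frac1h\int_0^{T-h}\mathbb E\,\varepsilon_s^2\,ds\longrightarrow0\qquad(h\to0). \tag{13}
$$

Indeed, $X_{s+h}-Y_s=D_s+E_s$, where $D_s=\int_s^{s+h}B_r(X_r)\,dr$ and $E_s=\int_s^{s+h}(C_r-C_s)\,d\mathcal W_r$. By (5), $\sup_s\|D_s\|\to0$ almost surely. Using $1\wedge x^2\le(1\wedge x)x$, Fubini's theorem and dominated convergence, we get

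$$
\frac1h\,\mathbb E\int_0^{T-h}1\wedge\|D_s\|^2\,ds\le\mathbb E\Big[\big(1\wedge\sup_s\|D_s\|\big)\int_0^T\|B_r(X_r)\|\,dr\Big]\longrightarrow0. \tag{14}
$$

By the Itô isometry and continuity of translations in $L^2$,

$$
\frac1h\int_0^{T-h}\mathbb E\|E_s\|^2ds\le\sup_{0\le v\le h}\int_0^{T-v}\|C_{s+v}-C_s\|_{\rm HS}^2\,ds\longrightarrow0.
$$

These two estimates prove (13).

**Step 3: Passage to the Limit** Let $b\le T$, and let $I\subset[0,b]$ be a Borel set with $\int_I\mathbb E|\sigma_s|\,ds<\infty$. (Under (I), only intervals are needed.) We show that

$$
Z(I):=\int_I d\langle N_s,\varphi\rangle+\int_I\sigma_s\,ds\qquad\text{satisfies}\qquad\mathbb E[Z(I)\mid\widehat{\mathcal F}_{T-b}]=0. \tag{15}
$$

Put $I_h=I\cap[0,b-h]$. The Wiener integral is a linear isometry, so it commutes with integration in $s$:

$$
\int_{I_h}U_s\,ds=\int_0^T\Big\langle\frac1h\int_{I_h\cap[r-h,r]}C_s^*\varphi\,ds,\ d\mathcal W_r\Big\rangle+\int_{I_h}\sigma_s\,ds.
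$$

The moving averages on the right converge to $\mathbf 1_IC^*\varphi$ in $L^2(0,T;\mathcal H)$. Thus $\int_{I_h}U_s\,ds\to Z(I)$ in $L^1(\mathbb P)$.

Now take $g=e_k$ in (4). Since $U_s$ is $\mathcal F_{s+h}$-measurable, (4) and then (12) give, for almost every $s\in I_h$,

$$
\mathbb E[U_s\,g(X_b)]=\mathbb E[U_s\,\zeta_{s+h}(X_{s+h})]=\mathbb E\big[U_s\big(\zeta_{s+h}(X_{s+h})-\zeta_{s+h}(Y_s)\big)\big].
$$

By (6), the last expression has modulus at most $c\,\mathbb E[|U_s|\varepsilon_s]$. We integrate in $s$ and apply the Cauchy–Schwarz inequality, using $\mathbb E\langle\xi_s,\varphi\rangle^2=h\langle Q_s\varphi,\varphi\rangle$:

$$
\Big|\mathbb E\Big[g(X_b)\int_{I_h}U_s\,ds\Big]\Big|
\le c\Big(\int_0^T\langle Q_s\varphi,\varphi\rangle\,ds\Big)^{1/2}\Big(\frac1h\int_{I_h}\mathbb E\,\varepsilon_s^2\,ds\Big)^{1/2}+c\int_{I_h}\mathbb E[|\sigma_s|\varepsilon_s]\,ds.
$$

The first term tends to zero by (13). The second does so by dominated convergence, because $\mathbf 1_{I_h}\varepsilon\le1$ tends to zero in $ds\otimes\mathbb P$-measure.

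Hence $\mathbb E[e_k(X_b)Z(I)]=0$ for all $k$, and (11) gives $\mathbb E[Z(I)\mid X_b]=0$. Since $Z(I)$ is $\mathcal F_b$-measurable and $X$ is Markov, conditioning on $(X_r)_{r\ge b}$ is the same as conditioning on $X_b$. This proves (15).

**Step 4: The Reversed Drift** We show that

$$
M_t^\varphi:=\langle\widehat X_t-\widehat X_0,\varphi\rangle-\int_0^t\langle\widehat B_r(\widehat X_r),\varphi\rangle\,dr
$$

is a continuous $(\widehat{\mathcal F}_t)$-martingale. It then remains one for the usual augmentation of this filtration.

*Under (I).* The process is continuous and adapted. By (2) and (8), $M_t^\varphi=-Z([T-t,T])$, so (15) is exactly the martingale property.

*Under (R).* The martingale $\widetilde M_t=\langle\int_0^t\widetilde G_r\,d\widetilde W_r,\varphi\rangle$ is $(\widehat{\mathcal F}_t)$-adapted by the equation in (R), so it is an $(\widehat{\mathcal F}_t)$-martingale. Put $\widetilde\sigma_s=\langle\widetilde B_{T-s}(X_s)+B_s(X_s),\varphi\rangle$. Comparing that equation with (2) gives, for intervals $I$,

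$$
\int_I d\langle N_s,\varphi\rangle+\int_I\widetilde\sigma_s\,ds=-\int_0^T\mathbf 1_I(T-r)\,d\widetilde M_r.
$$

Both sides are countably additive in probability, so the identity holds for every Borel set $I$. With $J_n=\{s:\mathbb E|\sigma_s|\le n\}$, it yields

$$
\int_{J_n\cap[T-t,T]}(\sigma_s-\widetilde\sigma_s)\,ds=Z(J_n\cap[T-t,T])+\int_0^t\mathbf 1_{J_n}(T-r)\,d\widetilde M_r.
$$

The left side is adapted, continuous and of finite variation. By (15) applied to the right side, it is also a martingale. It therefore vanishes. The sets $J_n$ cover almost all of $[0,T]$, so $\widetilde\sigma=\sigma$ almost everywhere and $M^\varphi=\widetilde M$. Letting $\varphi$ range over a countable dense set identifies $\widetilde B_t(\widehat X_t)$ with $\widehat B_t(\widehat X_t)$.

**Step 5: The Generator** The process $M_t^\varphi$ differs from $\langle N_{T-t}-N_T,\varphi\rangle$ by a continuous process of finite variation. Quadratic covariation is the limit in probability of sums of products of increments, and these sums do not depend on the direction of time. Hence

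$$
[M^\varphi,M^\psi]_t=\int_{T-t}^T\langle Q_s\varphi,\psi\rangle\,ds=\int_0^t\langle\widehat Q_r\varphi,\psi\rangle\,dr. \tag{16}
$$

Under (R), this identifies $\widetilde G_t\Lambda\widetilde G_t^*$ with $\widehat Q_t$. Finally, Itô's formula in $\mathbb R^m$ shows that (10) equals $\sum_i\int_0^t\partial_if\,dM^{\varphi_i}$. The integrands are bounded and the brackets (16) are deterministic, so this is a martingale. □

### B.2 Proof of Corollary 2.2

The process $M_t=\widehat X_t-\widehat X_0-\int_0^t\widehat B_r(\widehat X_r)\,dr$ is continuous in $\mathcal H$ and has coordinates $M^\varphi$. Summing (16) over an orthonormal basis gives $\mathbb E\|M_t\|^2=\int_0^t\operatorname{Tr}\widehat Q_r\,dr<\infty$. Thus $M$ is a continuous square-integrable martingale with $M_0=0$ and operator quadratic variation

$$
\int_0^t(G_{T-r}\Lambda^{1/2})(G_{T-r}\Lambda^{1/2})^*\,dr.
$$

By the representation theorem [4, Theorem 8.2], any such martingale equals $\int_0^tG_{T-r}\,d\widehat W_r$ for a $\Lambda$-Wiener process $\widehat W$ on an extension of the probability space. □

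## C Proof of Proposition 2.3

The results cited from [17] hold in this setting. They give a Markov solution, continuous in $\mathcal H$, with $X\in L^p(ds\otimes\mathbb P;V)$ and hence $B(X)\in L^q(ds\otimes\mathbb P;V^*)$. The difference $\delta$ of two solutions lies pathwise in $L^p(V)$ with derivative in $L^q(V^*)$. It therefore satisfies the energy identity $\frac d{dt}\|\delta_t\|^2=2\langle\delta_t',\delta_t\rangle$ [17, Theorem 4.2.5], and (6) follows as before.

For $\varphi\in V$, the process $\langle B_s(X_s),\varphi\rangle$ is integrable. Appendix B.1 thus applies unchanged once (14) is replaced. It suffices to show that

$$
D_s=X_{s+h}-X_s-(N_{s+h}-N_s)=\int_s^{s+h}B_r(X_r)\,dr,
$$

which belongs to $\mathcal H$, satisfies $h^{-1}\int_0^{T-h}\mathbb E\|D_s\|^2ds\to0$.

Choose an orthonormal basis of $\mathcal H$ contained in $V$, and let $P_n$ project onto its first $n$ vectors. Since $P_nN$ is a finite-dimensional Gaussian process, $\overline X=X-P_nN$ belongs to $L^p(ds\otimes\mathbb P;V)$. Expanding the squared norm of

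$$
(\mathrm{Id}-P_n)(N_{s+h}-N_s)=(\overline X_{s+h}-\overline X_s)-D_s
$$

and dropping a nonnegative term gives

$$
\|D_s\|^2\le2\langle D_s,\overline X_{s+h}-\overline X_s\rangle+\|(\mathrm{Id}-P_n)(N_{s+h}-N_s)\|^2.
$$

By the inequalities of Hölder and Jensen and the Itô isometry,

$$
\frac1h\int_0^{T-h}\mathbb E\|D_s\|^2ds\le2\,\|B(X)\|_{L^q(V^*)}\,\|\overline X_{\cdot+h}-\overline X\|_{L^p(V)}+\int_0^T\|(\mathrm{Id}-P_n)C_r\|_{\rm HS}^2\,dr,
$$

where the $L^p$ and $L^q$ norms are taken with respect to $ds\otimes\mathbb P$. For fixed $n$, the first term tends to zero as $h\to0$ by continuity of translations. The second tends to zero as $n\to\infty$ by dominated convergence. □
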